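# A SHORT PROOF OF THE APPROXIMATION RATIO AND RUNNING TIME OF GREEDY SAMPLING FOR NOISY GRAPH SIGNALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the choice of $k$ nodes from which to recover a noisy $k$-bandlimited graph signal. The task is to select a $k\times k$ submatrix whose smallest singular value, $\sigma_{\min}$, is large. Wu, Chen and Zhang [1] proved that greedy selection followed by local search comes within a factor $(1+\epsilon)k$ of the optimum in polynomial time. We prove their main theorem from one lemma, which is a single use of the Cauchy–Schwarz inequality. The lemma gives 1) the approximation ratio, by adding $k$ inequalities, and 2) the running time, by multiplying $k$ inequalities. No earlier result on greedy selection or local search is assumed.

***Index Terms***— Graph Signal Sampling, Greedy Algorithm, Local Search, Maximum Volume, Approximation Ratio

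## 1. INTRODUCTION

A bandlimited signal on a graph is determined by its values on a few well-chosen nodes. When these values are noisy, the accuracy of the recovery depends on the smallest singular value of a submatrix of the eigenvector matrix [2]. Reference [1] chooses this submatrix in two phases. It adds rows greedily by volume, and then swaps rows while a swap increases the volume by a factor of at least $1+\epsilon$.

The main theorem of [1] makes two claims, which are proved there by separate means. First, the approximation ratio is derived from an exact formula for an $\ell_1$ version of $\sigma_{\min}$, obtained by cutting $\mathbb R^k$ into $2^k$ cones and inducting on the dimension. Second, the running time is derived from a theorem of Çivril and Magdon-Ismail [3] on greedy volume maximization.

We prove both claims from one observation. Each phase leaves all rows of the input close to certain subspaces, and a matrix whose rows are close to a subspace is small on its orthogonal complement. The algorithm and the approximation ratio are exactly those of [1].

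## 2. BACKGROUND AND PREVIOUS WORKS

Let the columns of $A\in\mathbb R^{n\times k}$ be $k$ independent eigenvectors of a graph operator, and let the signal $s$ lie in their span. Sampling a set $I$ of $k$ nodes gives $s_I+e$, where $e$ is noise. Let $A_I$ consist of the rows of $A$ indexed by $I$. For orthonormal eigenvectors, the estimate $AA_I^{-1}(s_I+e)$ amplifies the noise by $1/\sigma_{\min}(A_I)$ in the worst case [2]. One therefore seeks

$$C_{\rm opt}\in\arg\max_{M=A_I,\ |I|=k}\ \sigma_{\min}(M).\tag{1}$$

Both phases of the algorithm are well studied in numerical linear algebra. For local search, Cramer's rule shows that if no swap enlarges $|\det C|$ by more than a factor $1+\epsilon$, then the entries of $AC^{-1}$ are at most $1+\epsilon$ in absolute value [4, 5]. This is the idea behind Auerbach's lemma, and it quickly implies the approximation ratio of [1]. We borrow from it the use of the columns of $C^{-1}$. The step of testing $C_{\rm opt}$ on the normal vector of a hyperplane appears in [1].

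For greedy selection, reference [3] showed that the volume found is within a factor $k!$ of the maximum, and [6] gave a simpler inductive proof. Reference [7] obtained a factor $O(\sqrt k)^k$ by an exchange argument. The shortest earlier proof we know is that of Osinsky and Kozyrev [8, Proposition 1], who obtain $k^{k/2}$ for square submatrices from a rescaled QR factorization. Our bound on the number of swaps equals theirs.

Our way of counting swaps is closest to that of Gu and Eisenstat [9], who compare greedy pivots with the singular values of the whole input matrix. That comparison gives a count proportional to $\log n$, whereas the theorem requires $\log k$. We make the comparison with the current $k\times k$ submatrix instead.

## 3. GREEDY ALGORITHM WITH LOCAL SEARCH

We write $\|\cdot\|$ for the Euclidean norm, $d(a,H)$ for the distance from a vector $a$ to a subspace $H$, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values.

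**Definition 1** (from [1]). *For $C\in\mathbb R^{k\times k}$ with rows $c_1^T,\dots,c_k^T$, let*

$$\alpha(C)=\min_{\|x\|=1}\ \sum_{j=1}^k|c_j^Tx|.$$

**Definition 2** (volume). *For a matrix $S$ with no more rows than columns, $\mathrm{Vol}(S)=\prod_j\sigma_j(S)=\sqrt{\det SS^T}$. The empty matrix has volume $1$.*

We use two textbook facts. First, volume is base times height. If $H$ is the row span of $S$, then

$$\mathrm{Vol}\begin{bmatrix}S\\ a^T\end{bmatrix}=\mathrm{Vol}(S)\,d(a,H),\tag{2}$$

because subtracting from $a$ its projection on $H$ makes the Gram matrix block diagonal without changing its determinant. Second, for any subspace $H$ of dimension $j-1$,

$$\sigma_j(M)\le\max_{x\perp H,\ \|x\|=1}\|Mx\|,\tag{3}$$

because the span of the top $j$ right singular vectors of $M$ contains a unit vector orthogonal to $H$.

The algorithm of [1] takes $A\in\mathbb R^{n\times k}$ and a constant $\epsilon>0$.

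> **Algorithm 1** Initialization
>
> Start from the empty matrix. In each of $k$ steps, append an unused row of $A$ that makes the volume largest. Return the resulting matrix $G$.

> **Algorithm 2** Local Search
>
> Start from $C=G$. While swapping one row of $C$ for an unused row of $A$ gives a matrix $C'$ with $\mathrm{Vol}(C')\ge(1+\epsilon)\mathrm{Vol}(C)$, set $C\leftarrow C'$. Return $C$.

Ties and the choice of swap may be resolved arbitrarily.

Two conventions are implicit in [1]. First, $A$ has rank $k$, as it does in graph sampling. (Otherwise every $k\times k$ submatrix is singular and there is nothing to approximate.) By (2), every matrix held by either algorithm then has positive volume. Second, time means the number of arithmetic operations, and the time bound (5) below is read for $2\le k<n$, where its expression is nonzero.

## 4. ANALYSIS OF THE ALGORITHM

The following is Theorem 2 of [1], with the number of swaps made explicit.

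**Theorem 1.** *The output $C$ of Algorithm 2 satisfies*

$$\alpha(C)\ge\frac{\sigma_{\min}(C_{\rm opt})}{(1+\epsilon)\sqrt k}.\tag{4}$$

*The algorithm makes at most $\frac k2\log_{1+\epsilon}k$ swaps, and its running time, including initialization, is*

$$O\!\left(k^5(n-k)\log_{1+\epsilon}k\right).\tag{5}$$

Before the proof, we record the consequence for problem (1).

**Corollary 1** ([1]). *The output, found in polynomial time, satisfies $\sigma_{\min}(C)\ge\sigma_{\min}(C_{\rm opt})/((1+\epsilon)k)$.*

*Proof.* Since $\sum_j|c_j^Tx|\le\sqrt k\,\|Cx\|$, we have $\alpha(C)\le\sqrt k\,\sigma_{\min}(C)$. Now apply (4). $\square$

The theorem needs one lemma.

**Lemma 1.** *Suppose that every row of $A$ is within distance $h$ of a subspace $H$. If $M$ consists of $k$ rows of $A$ and $x\perp H$, then $\|Mx\|\le\sqrt k\,h\,\|x\|$.*

*Proof.* If $a^T$ is a row of $M$ and $p$ is the point of $H$ nearest to $a$, then $|a^Tx|=|(a-p)^Tx|\le h\|x\|$. Sum the squares over the $k$ rows. $\square$

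*Proof of Theorem 1.*

**Approximation ratio.** Let $y_j$ be column $j$ of $C^{-1}$, and let $H_{-j}$ be the hyperplane spanned by the rows of $C$ other than $c_j$. Since $y_j\perp H_{-j}$ and $c_j^Ty_j=1$, we have $d(c_j,H_{-j})=1/\|y_j\|$. By (2) and the stopping rule, every row of $A$ is within $(1+\epsilon)/\|y_j\|$ of $H_{-j}$; for the rows of $C$ this is automatic. Lemma 1 gives $\|C_{\rm opt}y_j\|\le(1+\epsilon)\sqrt k$. Every unit vector $x$ equals $C^{-1}Cx=\sum_j(c_j^Tx)\,y_j$, so

$$\sigma_{\min}(C_{\rm opt})\le\|C_{\rm opt}x\|\le(1+\epsilon)\sqrt k\,\sum_{j=1}^k|c_j^Tx|.$$

Minimizing over $x$ gives (4).

**Number of swaps.** Let $H_j$ be the span of the first $j-1$ rows of $G$, and let $h_j$ be the distance from row $j$ of $G$ to $H_j$. By (2), $\mathrm{Vol}(G)=h_1\cdots h_k$, and the greedy rule puts every row of $A$ within $h_j$ of $H_j$. Let $M$ be the matrix held after $t$ swaps. Lemma 1 and (3) give $\sigma_j(M)\le\sqrt k\,h_j$, so

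$$(1+\epsilon)^t\,\mathrm{Vol}(G)\le\mathrm{Vol}(M)=\prod_{j=1}^k\sigma_j(M)\le k^{k/2}\,\mathrm{Vol}(G).$$

Hence $t\le\frac k2\log_{1+\epsilon}k$.

**Operation count.** Comparing two volumes costs $O(k^3)$. Algorithm 1 examines at most $nk\le2k^2(n-k)$ candidates. Algorithm 2 examines at most $k(n-k)$ before each swap and before stopping. The total is $O(k^5(n-k)(1+\log_{1+\epsilon}k))$, which is (5) because $k\ge2$ and $\epsilon$ is constant. $\square$

## 5. COMPARISON

We compare three proofs: 1) the **original** proof in [1], 2) the shortest proof we can **assemble** from other works, and 3) the **present** proof. All three rely on (2) and the same operation count. The table lists what else they use.

| Proof | Approximation ratio | Number of swaps |
|---|---|---|
| Original | Exact formula for $\alpha$ by cones, perturbation and induction, then a normal-vector estimate | The $k!$ theorem of [3] |
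| Assembled from [4, 5, 8] | Cramer's rule, then the triangle inequality | Pivoted QR factorization, entrywise bounds on $R$, diagonal rescaling, a Frobenius norm bound, then AM–GM on singular values |
| Present | Lemma 1, then the triangle inequality | Lemma 1, then (3) |

For the approximation ratio alone, Cramer's rule is as brief as our argument, and we claim no gain over it. The saving on the whole theorem is that the swap count no longer needs its own machinery. It reuses Lemma 1 and bounds the factors of $\mathrm{Vol}(M)$ by those of $\mathrm{Vol}(G)$ one at a time. The change of basis, the rescaling and the AM–GM step all disappear.

## 6. DISCUSSION

The greedy rule and the stopping rule both bound the distance from the rows of $A$ to a subspace, and this alone yields the main theorem of [1].

The shorter volume argument also applies more widely than the rescaling argument as given in [8], since it never uses that $M$ is square. If $A\in\mathbb R^{n\times d}$ has rank at least $k$, the same lines show that $k$ greedy steps give $\mathrm{Vol}(M)\le k^{k/2}\,\mathrm{Vol}(G)$ for every $k\times d$ submatrix $M$. As $k^{k/2}\le k!$, this proves the greedy guarantee of [3] in its original rectangular setting.

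Like the theorem of [1], our sampling result concerns exactly $k$ nodes. We do not address larger sampling sets.
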